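# A Nearest-Point Analysis for Stochastic Approximation with Multiple Coupled Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel learning, compositional optimization and actor-critic methods all run stochastic approximation (SA) on several coupled sequences. Shen and Chen (2022) proved that single-timescale step sizes give the rate $\mathcal O(k^{-1})$ if every increment is strongly monotone, and the rate $\mathcal O(K^{-1/2})$ if the main increment is only a gradient. This paper gives a short proof of both results. Earlier proofs compare each sequence with a fixed point that moves randomly. We instead measure, after a rescaling, the distance from the joint iterate to the set on which all lower-level equations hold. This set does not move, and one descent inequality yields both rates and almost sure convergence. The proof uses no auxiliary sequence and no derivative of the fixed points, so the smoothness assumption of the original theorems can be dropped.

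## 1 Introduction

Stochastic approximation (SA) solves an equation $v(x)=0$ from noisy evaluations of $v$ by iterating $x_{k+1}=x_k+\alpha_k(v(x_k)+\xi_k)$ (Robbins and Monro, 1951). In many learning problems, $v$ also depends on the solutions of further equations, which are tracked by further sequences (Borkar, 1997). With $y^0:=x\in\mathbb R^{d_0}$, $y^n\in\mathbb R^{d_n}$ and $y:=(y^1,\dots,y^N)$, the single-timescale SA (STSA) update is

$$
\textbf{(STSA)}\qquad
\begin{aligned}
y^n_{k+1}&=y^n_k+\beta_{k,n}\big(h^n(y_k^{n-1},y_k^n)+\psi_k^n\big),\qquad n=1,\dots,N,\\
x_{k+1}&=x_k+\alpha_k\big(v(x_k,y_k)+\xi_k\big).
\end{aligned}\tag{1}
$$

Here $\xi_k,\psi^n_k$ are noises, and all step sizes have the same order. The sequence $y^n_k$ tracks the fixed point $y^{n,*}(y_k^{n-1})$, that is, the zero of $h^n(y_k^{n-1},\cdot)$.

The difficulty is that this target moves. In the drift $y^{1,*}(x_{k+1})-y^{1,*}(x_k)$, the noise $\xi_k$ sits inside a nonlinear map and does not average out. Bounding the drift by Lipschitz continuity leads only to the rate $\mathcal O(k^{-2/3})$ for $N=1$ (Doan, 2021).

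**Prior art with smooth fixed points.** Shen and Chen (2022) recover the single-sequence rates when $\nabla y^{n,*}$ is Lipschitz. They expand the drift and split it into three terms, which are estimated separately for $n=1$ and $n\ge2$. The step sizes then come from a backward recursion over the levels. The estimates involving $x_k$ are repeated for the non-strongly-monotone case.

**Prior art without smoothness.** Huang et al. (2024) compare each lower-level sequence with an auxiliary recursion whose inputs are frozen at the final iterate. This requires bounds between iterates at different times, and the strongly monotone rate loses a logarithm. Chandak (2025) obtains $\mathcal O(k^{-1})$ for two sequences with contractive maps. That proof subtracts an averaged noise sequence from the slow iterate, bounds this sequence, analyzes the drift along the modified iterate, and transfers the bound back. Both papers assume unbiased noise.

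Each of these proofs has a device for controlling the moving target. This suggests a question.

> **Q: Can the convergence of (1) be proved without estimating the drift of any fixed point?**

**Our contributions.** The answer is yes. Let $\mathcal M$ be the set of points $z=(x,y)$ that solve all $N$ lower-level equations, and let $D(z)$ be the distance from $z$ to $\mathcal M$. If $p\in\mathcal M$ is nearest to $z$, then for every step $\Delta$,

$$
D(z+\Delta)^2\le\|z+\Delta-p\|^2=D(z)^2+2\langle z-p,\Delta\rangle+\|\Delta\|^2. \tag{2}
$$

The noise now enters exactly as in single-sequence SA, whether or not $\mathcal M$ is smooth. Inequality (2) is classical (see Appendix A). What we add is that, after rescaling the levels, the lower-level increments of (1) point toward $p$.

**C1) One descent inequality for both theorems.** An elementary geometric lemma and one descent lemma prove Theorems 1 and 2 of Shen and Chen (2022). They cover every $N$, biased noise and almost sure convergence.

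**C2) Weaker hypotheses.** The fixed points need only be Lipschitz. The lower-level step sizes need not be ordered, and they may all be equal.

| | This paper | Shen and Chen | Huang et al. | Chandak |
|---|---|---|---|---|
| Lower levels | any $N$ | any $N$ | any $N$ | $N=1$ |
| Smooth fixed points needed | no | yes | no | no |
| Biased noise allowed | yes | yes | no | no |
| SM rate | $\mathcal O(k^{-1})$ | $\mathcal O(k^{-1})$ | $\tilde{\mathcal O}(K^{-1})$ | $\mathcal O(k^{-1})$ |
| N-SM rate | $\mathcal O(K^{-1/2})$ | $\mathcal O(K^{-1/2})$ | $\mathcal O(K^{-1/2})$ | – |
| Treatment of the drift | does not arise | first-order expansion | frozen recursion | averaged noise |

*Table 1: Analyses of (1). SM and N-SM denote a strongly monotone and a non-strongly-monotone main increment, and $K$ is a horizon fixed in advance.*

**Roadmap.** Section 2 states the two theorems, and Section 3 gives applications. Appendices B and C contain the entire proof of the theorems.

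## 2 Main Results: Convergence of STSA with Lipschitz Fixed Points

Norms are Euclidean and mappings are Borel. The step sizes are positive and deterministic. The initial point is deterministic (otherwise, condition on it). We write $\mathbb E_k$ for expectation given the iterates up to time $k$. The assumptions below hold for all $n$, all $k$ and all arguments.

**Assumption 1 (Lipschitz fixed points).** *The equation $h^n(u,\cdot)=0$ has a unique solution $y^{n,*}(u)$, and the map $y^{n,*}$ is $L_{y,n}$-Lipschitz.*

Shen and Chen additionally require $\nabla y^{n,*}$ to exist and be Lipschitz. Put $Y^0(x):=x$, $Y^n(x):=y^{n,*}(Y^{n-1}(x))$, $Y:=(Y^1,\dots,Y^N)$ and $v(x):=v(x,Y(x))$.

**Assumption 2 (Lipschitz increments).** *The map $x\mapsto v(x)$ is $L_v$-Lipschitz, the map $h^n(u,\cdot)$ is $L_h$-Lipschitz, and $\|v(x,y)-v(x,\bar y)\|\le L_{v,y}\sum_{n}\|y^n-\bar y^n\|$.*

**Assumption 3 (Noise).** *The biases and second moments satisfy*

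$$
\|\mathbb E_k\xi_k\|^2\le\sigma^2\alpha_k,\qquad \|\mathbb E_k\psi^n_k\|^2\le\sigma^2\beta_{k,n},\qquad \mathbb E_k\|\xi_k\|^2\le\sigma^2,\qquad \mathbb E_k\|\psi^n_k\|^2\le\sigma^2 .
$$

Shen and Chen condition on larger $\sigma$-algebras, which implies Assumption 3 by the tower property and Jensen's inequality. Their last bound is printed without the square, but their proof uses the second moment.

**Assumption 4 (One-point monotonicity of $h^n$).** *For some $\lambda>0$,*

$$
\langle w-y^{n,*}(u),h^n(u,w)\rangle\le-\lambda\|w-y^{n,*}(u)\|^2 .
$$

Level-dependent constants reduce to the common $L_h,\sigma,\lambda$ by taking maxima and minima. The lower-level error is measured by

$$
T_k:=\sum_{n=1}^N\|y_k^n-y^{n,*}(y_k^{n-1})\|^2 .
$$

**Step sizes.** Fix any $\kappa\ge1$, and let $\beta_k:=\max_n\beta_{k,n}$. We require

$$
\beta_{k,n}\ge\beta_k/\kappa,\qquad \alpha_k\le\eta^2\beta_k,\qquad \beta_k\le\eta . \tag{3}
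$$

The small constant $\eta$ and the other constants, which we have not optimized, are

$$
\begin{gathered}
\delta:=\frac{2\lambda}{5\kappa L_h},\qquad
\Gamma:=\prod_{n=1}^N\max\Big\{1,\frac{L_{y,n}}{\delta}\Big\},\qquad
\mu:=\min\Big\{\lambda_0,\frac{\lambda}{3\kappa}\Big\},\\
L:=\max\{1,L_v,L_h,2\sqrt N\,\Gamma L_{v,y}\},\qquad
\eta:=\frac{\mu}{60L^3},\qquad
C:=\Big(\frac{25}{\mu}+4L\Big)N\sigma^2 .
\end{gathered}
$$

In Section 2.1, $\lambda_0$ comes from Assumption 5. In Section 2.2, $\lambda_0:=1$. Assumptions 2 and 4 give $\lambda\le L_h$, so $\delta\le2/5$ and $\eta\le1$.

### 2.1 The strongly-monotone case

**Assumption 5 (One-point monotonicity of $v$).** *There are $x^*$ and $\lambda_0>0$ with $v(x^*)=0$ and $\langle x-x^*,v(x)\rangle\le-\lambda_0\|x-x^*\|^2$.*

> **Theorem 1.** *Let Assumptions 1–5 and (3) hold. Suppose that $\alpha_k\ge\frac{8}{\mu(k+k_0)}$ and $\beta_k\le\frac{B}{k+k_0}$ for some $B>0$ and $k_0\ge1$. Then for every $k\ge1$,*
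> $$
> \mathbb E\big[\|x_k-x^*\|^2+T_k\big]\le\frac{8\Gamma^2Q}{k+k_0},\qquad Q:=\max\big\{4k_0(\|x_1-x^*\|^2+T_1),\ CB^2\big\}.
> $$
> *In addition, $\|x_k-x^*\|^2+T_k\to0$ almost surely.*

The proof is in Appendix B. All admissible step sizes are $\Theta(1/k)$. One admissible choice is

$$
\alpha_k=\frac{8}{\mu(k+k_0)},\qquad \beta_{k,n}=\frac{B}{k+k_0},\qquad B=\frac{8}{\mu\eta^2},\qquad k_0=\frac B\eta .
$$

The same rate and almost sure convergence hold for $\|y_k-Y(x^*)\|^2$.

**Remark 1 (Comparison with prior art).** Theorem 1 contains Theorem 1 of Shen and Chen (2022). That smoothness can be removed was shown by Huang et al. (2024) and Chandak (2025) in their own settings, but neither of their results implies the original theorem (Table 1). They are more general in other respects. Both allow state-dependent variance, and Huang et al. let $h^n$ depend on all earlier sequences.

### 2.2 The non-strongly-monotone case

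**Assumption 6 (Bounded potential).** *There are a function $F$ and a constant $C_F$ with $\nabla F(x)=v(x)$ for all $x$ and $F(x_k)\le C_F$ for all $k$.*

> **Theorem 2.** *Let Assumptions 1–4, Assumption 6 and (3) hold. Suppose that $\alpha_k\ge A/\sqrt K$ and $\beta_k\le B/\sqrt K$ for $k\le K$, where $A,B>0$. Then*
> $$
> \frac1K\sum_{k=1}^K\mathbb E\big[\|\nabla F(x_k)\|^2+T_k\big]\le\frac{2\Gamma^2\big(C_F-F(x_1)+2T_1+CB^2\big)}{\mu A\sqrt K}.
> $$

The proof is in Appendix C. The choice $\alpha_k=\eta^3/\sqrt K$, $\beta_{k,n}=\eta/\sqrt K$ is admissible for every $K$, which gives Theorem 2 of Shen and Chen (2022).

**Remark 2 (Dependence on $N$).** With the step sizes displayed above, the constants in both theorems are bounded by polynomials in $N$ and $\Gamma$. Shen and Chen describe their constants as polynomial in $N$. This must be read in the same sense, with products of Lipschitz constants counted as problem data.

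Such products are present in their proof. If all $L_{y,n}$ equal $L_y$, their step-size conditions force $\liminf_k\beta_{k,n}/\beta_{k,n-1}\ge8L_y^2L_h^2/\lambda^2$ for $1<n<N$, and every $\beta_{k,n}^2$ enters their bound. For $\kappa=1$, the corresponding factor of $\Gamma^2$ is $\max\{1,\,6.25L_y^2L_h^2/\lambda^2\}$. Lemma 4 in Appendix E shows that a product of this kind cannot be removed from Theorem 1.

## 3 Application to stochastic bilevel optimization and actor-critic methods

Shen and Chen deduce their results on bilevel optimization, compositional optimization and meta policy gradient from the statements of their generic theorems. Those deductions apply unchanged here. We add one problem that their smoothness assumption excludes, and one noise model for which they need a separate proof.

### 3.1 Reduction from the generic results

Consider the bilevel problem in which both levels share one objective:

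$$
\max_x\ F(x):=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_y f(x,y).
$$

Stochastic gradient ascent-descent is (1) with $N=1$, $v=\nabla_xf$ and $h=-\nabla_yf$.

**Lemma 1 (Verifying assumptions of STSA).** *Suppose that*

*(a) $\nabla f$ is $\ell$-Lipschitz and each $f(x,\cdot)$ is $\lambda$-strongly convex;*

*(b) the stochastic gradients are conditionally unbiased with uniformly bounded conditional variance.*

*Then Assumptions 1–4 hold and $v(x)=\nabla F(x)$.*

**Corollary 1 (STSA for max-min problems).** *Under (a) and (b), Theorem 1 applies if $\nabla F$ satisfies Assumption 5, and Theorem 2 applies if $F$ is bounded above.*

For example, $f(x,y)=\frac12y^2+\frac12\max\{y,0\}^2-xy$ is covered, although $y^*(x)=\min\{x,x/2\}$ is not differentiable at the solution $x^*=0$.

### 3.2 Application to actor-critic noise

In the actor-critic method without projection, the variance grows with the critic error. In our proof this adds a single term.

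**Corollary 2 (STSA with error-dependent variance).** *Replace the two second-moment bounds in Assumption 3 by $\sigma^2(1+T_k)$, and add the condition $16LN\sigma^2\Gamma^2\beta_k\le\mu$ to (3). Then Theorems 1 and 2 hold with $\mu/2$ in place of $\mu$ in their statements, and with the same $\eta$ and $C$.*

The proofs for this section are in Appendix D.

## 4 Conclusions

In suitably scaled coordinates, the squared distance to the solution set of the lower-level equations is a Lyapunov function for all lower levels at once. With it, the single-timescale rates for coupled sequences follow from the usual calculation for one sequence, and smoothness of the fixed points plays no role.

## Appendix A. Additional related works

**Nearest points and envelopes.** Using (2) for a vector field that points toward a set is known in control theory as *proximal aiming* (Clarke et al., 1998). The closest use in SA that we know is by Davis et al. (2021). They show locally that the iterates approach a smooth manifold when an aiming condition holds. Keeping a minimizer fixed for one step also underlies the Moreau-envelope analysis of Davis and Drusvyatskiy (2019), and Chen et al. (2020) use envelopes as Lyapunov functions for contractive SA. To our knowledge, the distance to $\mathcal M$ has not been used for the rates of (1).

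**Lyapunov functions for coupled systems.** Adding a slow and a fast Lyapunov function is standard in singular perturbation theory (Saberi and Khalil, 1984), and Shen and Chen (2022) do so too. Vidyasagar (2026) analyzes two sequences in this way, assuming a fast Lyapunov function whose gradient is Lipschitz in both variables. Inequality (2) makes such an assumption unnecessary here. Our rescaling is the familiar diagonal scaling that makes the off-diagonal part of a triangular matrix small (Horn and Johnson, 2013, Section 5.6).

**Separated time scales.** When $\alpha_k/\beta_k\to0$, regularity does affect the rate of the slow iterate (Sarkar and Aggarwal, 2026). We make no claim about that regime.

## Appendix B. Proof of Theorem 1

We use three textbook facts.

- If $\nabla\Phi$ is $L$-Lipschitz, then $\Phi(x+u)\le\Phi(x)+\langle\nabla\Phi(x),u\rangle+\frac L2\|u\|^2$.
- A nonnegative supermartingale converges almost surely.
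- A point nearest to $z$ in a nonempty closed subset of $\mathbb R^d$ can be chosen as a Borel function of $z$ (Rockafellar and Wets, 1998, Chapter 14).

### B.1 Analysis of the lower-level sequences

**Rescaling the levels.** Let $\theta_0:=1$ and $\theta_n:=\theta_{n-1}/\max\{1,L_{y,n}/\delta\}$, so that $1/\Gamma\le\theta_n\le1$. Multiply $y^n$, $h^n$ and $\psi^n_k$ by $\theta_n$. The result is again of the form (1), with the same step sizes, the same $x_k$ and the same $v(x)$. Its fixed-point maps $u\mapsto\theta_ny^{n,*}(u/\theta_{n-1})$ are $\delta$-Lipschitz. Assumptions 2–4 keep their constants, except that $L_{v,y}$ becomes $\Gamma L_{v,y}$.

We now work with the rescaled system, while $T_k$ and the constants keep their meaning from Section 2. For $z=(x,y)$, define

$$
e(z):=\big(y^n-y^{n,*}(y^{n-1})\big)_{n=1}^N,\qquad \mathcal M:=\{z:e(z)=0\},\qquad D(z):=\operatorname{dist}(z,\mathcal M).
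$$

The set $\mathcal M$ is closed and consists of the points $(x,Y(x))$. With $z_k:=(x_k,y_k)$ and $e_k:=e(z_k)$, we have

$$
\|e_k\|^2\le T_k\le\Gamma^2\|e_k\|^2. \tag{4}
$$

Stack the lower-level updates as $y_{k+1}=y_k+\beta_k(h_k+\psi_k)$. The $n$-th blocks of $h_k$ and $\psi_k$ are $h^n(y_k^{n-1},y_k^n)$ and $\psi_k^n$ multiplied by $\beta_{k,n}/\beta_k\in[1/\kappa,1]$. Since $h^n$ vanishes at its fixed point, Assumptions 2–4 give

$$
\langle e_k,h_k\rangle\le-\frac\lambda\kappa\|e_k\|^2,\quad \|h_k\|\le L_h\|e_k\|,\quad \|\mathbb E_k\psi_k\|^2\le N\sigma^2\beta_k,\quad \mathbb E_k\|\psi_k\|^2\le N\sigma^2. \tag{5}
$$

**Locating the nearest point.** The next lemma says that the $y$-part of $z-p$ is almost $e(z)$.

**Lemma 2.** *Let $p\in\mathcal M$ be nearest to $z=(x,y)$, and split $z-p=(a,b)$ into its $x$- and $y$-parts. Then, with $e=e(z)$,*

$$
\tfrac12\|e\|\le D(z)\le\|y-Y(x)\|\le\tfrac53\|e\|,\qquad \|b-e\|\le\tfrac53\delta\|e\| .
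$$

*Proof.* For any $q=(q^0,q^{1:N})\in\mathcal M$, the $n$-th block of $y-q^{1:N}-e$ is $y^{n,*}(y^{n-1})-y^{n,*}(q^{n-1})$. Its norm is at most $\delta\|y^{n-1}-q^{n-1}\|$, so

$$
\|y-q^{1:N}-e\|\le\delta\|z-q\|. \tag{6}
$$

Taking $q=(x,Y(x))$ gives $\|y-Y(x)\|\le\|e\|+\frac25\|y-Y(x)\|$. Hence $D(z)\le\|y-Y(x)\|\le\frac53\|e\|$. Taking $q=p$ gives $\|b-e\|\le\delta D(z)\le\frac53\delta\|e\|$, and also $\|e\|\le\|b\|+\delta D(z)\le2D(z)$. ∎

Let $p_k$ be a Borel choice of nearest point to $z_k$. Write $(a_k,b_k):=z_k-p_k$ and $v_k:=v(x_k,y_k)$. Lemma 2 and (5) show that $h_k$ points toward $p_k$:

$$
\langle b_k,h_k\rangle\le\Big(-\frac\lambda\kappa+\frac53\delta L_h\Big)\|e_k\|^2=-\frac{\lambda}{3\kappa}\|e_k\|^2\le-\mu\|e_k\|^2. \tag{7}
$$

Lemma 2 and Assumption 2 also give

$$
\|a_k\|,\|b_k\|\le2\|e_k\|,\qquad \|v_k-v(x_k)\|\le\sqrt N\,\Gamma L_{v,y}\|y_k-Y(x_k)\|\le L\|e_k\|. \tag{8}
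$$

### B.2 Analysis of the main sequence

Let $\Phi(x):=\frac12\|x-x^*\|^2$ under Assumption 5, and $\Phi(x):=C_F-F(x)$ under Assumption 6. In both cases $\nabla\Phi$ is $L$-Lipschitz, $\Phi(x_k)\ge0$, and $g_k:=\nabla\Phi(x_k)$ satisfies

$$
\langle g_k,v(x_k)\rangle\le-\mu\|g_k\|^2,\qquad \|v(x_k)\|\le L\|g_k\|. \tag{9}
$$

Define

$$
V_k:=\Phi(x_k)+\tfrac12D(z_k)^2,\qquad R_k:=\big(\alpha_k\|g_k\|^2+\beta_k\|e_k\|^2\big)^{1/2}.
$$

**Lemma 3 (Descent).** *Under (3), $\ \mathbb E_kV_{k+1}\le V_k-\frac\mu2R_k^2+C\beta_k^2$.*

*Proof.* We drop the index $k$ where possible. Let $\Delta:=z_{k+1}-z_k=\big(\alpha(v_k+\xi),\,\beta(h+\psi)\big)$. By (2), the smoothness of $\Phi$ and $L\ge1$,

$$
V_{k+1}\le V_k+\alpha\langle g+a,v_k+\xi\rangle+\beta\langle b,h+\psi\rangle+L\|\Delta\|^2. \tag{10}
$$

The vectors $g,a,b,v_k,h$ are functions of $z_k$. The definition of $R$ and (3) give $\sqrt\alpha\|g\|\le R$, $\sqrt\beta\|e\|\le R$ and $\sqrt\alpha\|e\|\le\eta R$. With (5), (8) and (9), it follows that

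$$
\sqrt\alpha\|a\|\le2\eta R,\qquad \sqrt\beta\|b\|\le2R,\qquad \sqrt\alpha\|v_k\|\le2LR,\qquad \sqrt\beta\|h\|\le LR .
$$

By (7)–(9), the mean increments contribute

$$
\alpha\langle g+a,v_k\rangle+\beta\langle b,h\rangle\le-\mu R^2+\alpha L\|g\|\|e\|+\alpha\|a\|\|v_k\|\le-(\mu-5L\eta)R^2 .
$$

By Assumption 3, (5) and $\alpha\le\beta$, the biases contribute

$$
\alpha\langle g+a,\mathbb E_k\xi\rangle+\beta\langle b,\mathbb E_k\psi\rangle\le3\sigma\alpha R+2\sqrt N\sigma\beta R\le\frac\mu4R^2+\frac{25}{\mu}N\sigma^2\beta^2 .
$$

Since $\alpha\le\beta\le\eta$, the last term of (10) contributes

$$
L\,\mathbb E_k\|\Delta\|^2\le2L\alpha^2(\|v_k\|^2+\sigma^2)+2L\beta^2(\|h\|^2+N\sigma^2)\le10L^3\eta R^2+4LN\sigma^2\beta^2. \tag{11}
$$

Add the three bounds and use $5L\eta+10L^3\eta\le15L^3\eta=\mu/4$. ∎

**Establishing convergence.** Under Assumption 5 we have $g_k=x_k-x^*$. Lemma 2 and (4) give

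$$
\frac{\|x_k-x^*\|^2+T_k}{8\Gamma^2}\le V_k\le2\big(\|g_k\|^2+\|e_k\|^2\big)\le\frac{2R_k^2}{\alpha_k}. \tag{12}
$$

Put $t:=k+k_0\ge2$. By Lemma 3, (12) and the conditions on the step sizes,

$$
\mathbb EV_{k+1}\le\Big(1-\frac2t\Big)\mathbb EV_k+\frac{Q}{t^2}.
$$

By (12) and (4), $V_1\le Q/(1+k_0)$. If $\mathbb EV_k\le Q/t$, then $\mathbb EV_{k+1}\le Q(t-1)/t^2\le Q/(t+1)$. Hence $\mathbb EV_k\le Q/(k+k_0)$ for all $k$, and (12) gives the stated rate.

By Lemma 3, $V_k+C\sum_{j\ge k}\beta_j^2$ is a nonnegative supermartingale, so it converges almost surely. Its mean tends to zero, so the limit is zero by Fatou's lemma. By (12), $\|x_k-x^*\|^2+T_k\to0$ almost surely. ∎

For the claim about $y_k-Y(x^*)$, apply (6) with $q=(x^*,Y(x^*))$. It gives $\|z_k-q\|\le\frac53(\|x_k-x^*\|+\|e_k\|)$, and undoing the rescaling costs a factor of at most $\Gamma$.

## Appendix C. Proof of Theorem 2

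Here $g_k=-\nabla F(x_k)$. By (4) and $\beta_k\ge\alpha_k\ge A/\sqrt K$,

$$
R_k^2\ge\frac{A}{\Gamma^2\sqrt K}\big(\|\nabla F(x_k)\|^2+T_k\big).
$$

Take expectations in Lemma 3 and sum over $k\le K$. Since $V_{K+1}\ge0$,

$$
\frac\mu2\sum_{k=1}^K\mathbb ER_k^2\le V_1+CB^2\le C_F-F(x_1)+2T_1+CB^2,
$$

where the last step uses Lemma 2 and (4). The two displays prove the theorem. ∎

## Appendix D. Proof of Lemma 1 and Corollaries 1 and 2

**Lemma 1 and Corollary 1.** Condition (b) gives Assumption 3. Strong convexity gives a unique $y^*(x)$ and Assumption 4. Since $h(\bar x,y^*(\bar x))=0$,

$$
\lambda\|y^*(\bar x)-y^*(x)\|\le\|h(x,y^*(\bar x))\|\le\ell\|\bar x-x\| .
$$

Thus Assumptions 1 and 2 hold with $L_{y,1}=\ell/\lambda$, $L_h=L_{v,y}=\ell$ and $L_v=\ell(1+\ell/\lambda)$. By minimality of $y^*$,

$$
f(\bar x,y^*(\bar x))-f(x,y^*(\bar x))\le F(\bar x)-F(x)\le f(\bar x,y^*(x))-f(x,y^*(x)).
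$$

Both outer expressions equal $\langle v(x),\bar x-x\rangle+\mathcal O(\|\bar x-x\|^2)$, so $\nabla F(x)=v(x)$. Corollary 1 now follows from Theorems 1 and 2. ∎

**Corollary 2.** The second moments enter the estimates only through (11). By (4), its right side increases by

$$
4LN\sigma^2\beta_k^2T_k\le4LN\sigma^2\Gamma^2\beta_kR_k^2\le\frac\mu4R_k^2 .
$$

So Lemma 3 holds with $\mu/4$ in place of $\mu/2$, and the remaining steps are the same. ∎

## Appendix E. A technical lemma for Remark 2

This lemma is not used in the proofs of the theorems.

**Lemma 4.** *For every $N$ there is an instance of (1) with affine fixed points that satisfies Assumptions 1–5 with $L_{y,n}\le2$, with all other constants in these assumptions equal to $1$, and with $\|x_1-x^*\|^2+T_1=1$, such that any step sizes of order $\Theta(1/k)$ give*

$$
\liminf_{k\to\infty}\,k\,\mathbb E\|x_k-x^*\|^2\ge4^{N-1}.
$$

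*Proof.* Take scalar sequences with $h^1=1-y^1$, $h^n=2y^{n-1}-y^n$ for $n\ge2$, and $v=y^N-x$. Then $x^*=2^{N-1}$. Let the $\psi_k^1$ be independent standard Gaussians, and let all other noises vanish. Start from $x_1=x^*$ and $y_1=0$.

By linearity, there are deterministic weights $w_{k,j}$ such that

$$
x_k=\pi_kx^*+\sum_{j=1}^{k-1}w_{k,j}(1+\psi_j^1),\qquad \pi_k:=\prod_{j<k}(1-\alpha_j)\to0 .
$$

Put $w_{k,0}:=(1-\pi_k)x^*-\sum_{j=1}^{k-1}w_{k,j}$. The Cauchy–Schwarz inequality gives

$$
\mathbb E|x_k-x^*|^2=\sum_{j=0}^{k-1}w_{k,j}^2\ge\frac1k\Big(\sum_{j=0}^{k-1}w_{k,j}\Big)^2=\frac{(1-\pi_k)^2\,4^{N-1}}{k}.
$$

Multiply by $k$ and let $k\to\infty$. ∎
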